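# A Three-Step Proof That State-Based Critics Are Biased

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent actor-critic methods often train history-based policies against a critic that sees only the state. Lyu, Baisero, Xiao and Amato (2022) showed that such a critic can bias both the values and the policy gradient. We prove both claims with one three-step example, in which the return is the product of two signs and the state-based critic averages one of them away. Each claim follows from one displayed line. The same example shows that the bias is unbounded and that no other function of state and action removes it. We also show that bias occurs for almost every Dec-POMDP and policy with a choice of actions and at least three steps.

## 1 Introduction

When agents are trained in a simulator, their critic can be given the true state even though their policies must act on histories. The main theorem of Lyu et al. (2022) says that this is unsound: the expected state value need not equal the history value. Its corollary says that the resulting policy gradient can be biased as well. Their complete arguments rest on numerical evaluations of the Dec-Tiger domain, and they prove the corollary separately for joint and independent policies.

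In this paper, we replace these arguments with a single observation. Suppose an agent picks a fair random sign $x$, then a sign $y$, and ends up receiving $xy$. A critic that sees the history values the action $y$ at $xy$. A critic that does not see $x$ values it at zero, and so cannot teach the agent to make the signs agree.

First, we turn this observation into proofs of the theorem and the corollary that use only the definitions. Second, we check that the example covers longer horizons, discounting, several agents and other definitions of the state value. For completeness, we also prove the companion theorem on variance.

## 2 Related Work

The closest earlier argument is due to Baisero and Amato (2022, Theorem 4.2), in the single-agent setting. They note that two histories with the same belief have the same expected state value, so there is bias whenever their history values differ. Lyu et al. (2022) adapt this argument to action values in Dec-POMDPs. It is short, but it becomes a proof only once two such histories are exhibited, since different behavior need not give different values. Our example is an instance of their principle. Baisero and Amato also give appendix proofs for reactive policies. As we recall it, one of these uses a two-state "good/bad" POMDP in which the action itself is rewarded, a device that we use too.

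The explicit example of Lyu et al. (2022) is Dec-Tiger at horizon 3, with the values $13.8859$ and $-16.175$ computed in supplementary material. For gradients, they use a contradiction argument for tabular joint policies and a further Dec-Tiger computation, at horizon 4, for independent policies. The journal version (Lyu et al. 2023) treats discounted infinite horizons and defines state values by a Bellman equation. More recently, Louette et al. (2026) show that adding the policy's memory to the critic's input restores unbiased gradients.

The signs $x$, $y$ and $xy$ come from Bernstein's classical example of pairwise independence. The variance proof is the standard Rao–Blackwell argument, whose connection to critics was noted by Yu (2005), and we claim no novelty for it.

## 3 Preliminaries

### 3.1 Dec-POMDPs

A Dec-POMDP has finite sets of agents, states, actions and observations, and a fixed initial state. At each time $t=0,\dots,T-1$, agent $i$ draws an action from $\pi_i(\cdot\,;h_i)$. Its history $h_i$, initially empty, lists its own past actions and observations. The state $s$ and joint action $\mathbf a$ determine the distribution of the next state, the observations and a shared reward. The objective is $J=\mathbb E\big[\sum_t\gamma^t r_t\big]$.

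We use the definitions of Lyu et al. (2022). The on-policy distribution $\rho(\mathbf h,s)$ is the law of the joint history and state at a uniformly random time. The value $Q^\pi(\mathbf h,s,\mathbf a)$ is the expected discounted return from taking $\mathbf a$ at $(\mathbf h,s)$ and then following $\pi$. The history and state values are

$$
Q^\pi(\mathbf h,\mathbf a)=\mathbb E_{s\sim\rho(s\mid \mathbf h)}\big[Q^\pi(\mathbf h,s,\mathbf a)\big],\qquad
Q^\pi(s,\mathbf a)=\mathbb E_{\mathbf h\sim\rho(\mathbf h\mid s)}\big[Q^\pi(\mathbf h,s,\mathbf a)\big].
$$

State values are *unbiased* if every pair $(\mathbf h,\mathbf a)$ of positive probability satisfies

$$
Q^\pi(\mathbf h,\mathbf a)=\mathbb E_{s\sim\rho(s\mid \mathbf h)}\big[Q^\pi(s,\mathbf a)\big]. \tag{1}
$$

### 3.2 Multi-Agent Actor-Critic Gradients

Draw $(\mathbf h,s)\sim\rho$ and $\mathbf a\sim\pi(\mathbf h)$, and let $\psi=\nabla_{\theta_i}\log\pi_i(a_i;h_i)$ be the score of agent $i$. The single-sample gradient estimates are

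$$
\hat\nabla_iJ_{\mathbf h}=Q^\pi(\mathbf h,\mathbf a)\,\psi,\qquad \hat\nabla_iJ_s=Q^\pi(s,\mathbf a)\,\psi,
$$

with expectations $\nabla_iJ_{\mathbf h}$ and $\nabla_iJ_s$. The state-based gradient is *biased* if these expectations differ. We drop the index $i$ when there is one agent.

## 4 Bias and Variance of State-Based Critics

### 4.1 Bias Analysis

**Theorem 1** (Lyu et al. 2022). *There exist a finite-horizon Dec-POMDP and a policy whose state values are biased.*

**Corollary 1.1** (Lyu et al. 2022). *There exist a finite-horizon Dec-POMDP and a parameterized policy with $\nabla_iJ_s\neq\nabla_iJ_{\mathbf h}$.*

**Example.** In the *product* domain, one agent visits states $s_0,s_1,s_2$ in order, with $T=3$ and $\gamma=1$. There is a single observation, and the actions are $\pm1$. The only reward is the action taken in $s_2$. The policy has one parameter $p\in(0,1)$:

1. Play a fair random sign $x$, and call the resulting history $h_x$.
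2. Play $y=x$ with probability $p$, and $y=-x$ otherwise.
3. Play $xy$.

*Proof of Theorem 1.* The return is $xy$, and $x$ is a fair sign given $s_1$. Therefore

$$
Q^\pi(h_x,y)=xy,\qquad Q^\pi(s_1,y)=\tfrac12y-\tfrac12y=0. \tag{2}
$$

The state at $h_x$ is always $s_1$, so (1) fails. ∎

*Proof of Corollary 1.1.* Only the second step of the policy depends on $p$. There we have $\rho(h_x,s_1)=\frac16$ and $\pi\,\partial_p\log\pi=\partial_p\pi(y;h_x)=xy$. Therefore

$$
\nabla J_{\mathbf h}=\frac16\sum_{x,y=\pm1}xy\cdot xy=\frac23,\qquad
\nabla J_s=\frac16\sum_{x,y=\pm1}xy\cdot0=0. \tag{3}
$$

The two gradients differ. ∎

As a check, $J=\mathbb E[xy]=2p-1$, so $\nabla J_{\mathbf h}$ is the true derivative divided by the episode length. As $p$ runs from $0$ to $1$, the policy runs from a worst policy to an optimal one, while the state-based gradient is zero throughout.

### 4.2 Scope of the Example

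The proofs above are complete. We now show that they do not depend on the particular conventions we chose.

**Other state-based critics.** Replace $Q^\pi(s,a)$ by any function $f(s,a)$. The number $f(s_1,y)$ cannot equal both $y$ and $-y$, so the values remain biased. The gradient remains zero, since

$$
\frac16\sum_{x,y}xy\,f(s_1,y)=\frac16\Big(\sum_x x\Big)\Big(\sum_y y\,f(s_1,y)\Big)=0.
$$

This covers learned critics and state values defined by a Bellman equation. It covers time-indexed critics, because the state determines the time. It also covers the estimate $r+\gamma V(s')-V(s)$ for any $V$, because $r$ and $s'$ are functions of $(s,a)$ in this domain.

**Unbounded bias.** Take any $T\ge3$, $\gamma\in(0,1]$ and $c>0$. Make $s_2$ absorbing with reward $c$ times the action, and let the agent keep playing $xy$ there. With $L=\sum_{k=1}^{T-2}\gamma^k>0$ and $\rho(h_x,s_1)=1/(2T)$, equations (2) and (3) become

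$$
Q^\pi(h_x,y)=cLxy,\qquad Q^\pi(s_1,y)=0,\qquad \nabla J_{\mathbf h}=\frac{2cL}{T},\qquad \nabla J_s=0.
$$

Both biases are unbounded in $c$. Even for $c=\gamma=1$, the value bias has magnitude $T-2$, and the gradient bias summed over an episode has magnitude $2(T-2)$.

For an infinite horizon with $\gamma<1$, let $\rho$ give time $t$ the weight $(1-\gamma)\gamma^t$, as in Lyu et al. (2023). Then $L=\gamma/(1-\gamma)$ and $\rho(h_x,s_1)=(1-\gamma)\gamma/2$, so the two gradients are $2c\gamma^2$ and $0$.

**Joint and independent policies.** Add any number of agents, each with a single observation and a fixed policy, whose actions affect neither states nor rewards. Equation (2) is unchanged. The joint policy has the same score in $p$ as the first agent's policy, so (3) holds for joint and independent policies alike.

**Tabular and softmax policies.** To give every action positive probability, let the third action be $xy$ with probability $3/4$ and $-xy$ otherwise. This halves the values in (2), so the two gradients become $1/3$ and $0$. The family is now a differentiable curve $\theta(p)$ in a tabular or tabular softmax model. By the chain rule, $1/3$ and $0$ are the inner products of $\theta'(p)$ with the two full gradients, so those differ too.

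**Generic problems.** Lyu et al. (2022) speak informally of bias in generic environments. The example makes this precise, and the result includes problems with hidden states and noisy observations.

**Proposition 1.** *Fix the sets of agents, states, actions and observations, with at least two actions for agent 1. Fix the initial state, a finite $T\ge3$ and $\gamma\in(0,1]$. For Lebesgue-almost every choice of transition, observation, reward and policy tables, both the state values and the tabular gradient $\nabla_1J_s$ are biased* (proof in Appendix A).

### 4.3 Variance Analysis

For a random vector $Z$, write $\operatorname{Var}[Z]=\mathbb E\|Z-\mathbb EZ\|^2$.

**Theorem 2** (Lyu et al. 2022). *If (1) holds, then $\operatorname{Var}[\hat\nabla_iJ_s]\ge\operatorname{Var}[\hat\nabla_iJ_{\mathbf h}]$.*

*Proof.* Let $\delta=Q^\pi(s,\mathbf a)-Q^\pi(\mathbf h,\mathbf a)$, so that $\hat\nabla_iJ_s=\hat\nabla_iJ_{\mathbf h}+\delta\psi$. Since $s$ and $\mathbf a$ are independent given $\mathbf h$, equation (1) says that $\mathbb E[\delta\mid\mathbf h,\mathbf a]=0$. Both $\psi$ and $\hat\nabla_iJ_{\mathbf h}$ are functions of $(\mathbf h,\mathbf a)$. Hence $\delta\psi$ has mean zero and is uncorrelated with $\hat\nabla_iJ_{\mathbf h}$, which gives

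$$
\operatorname{Var}[\hat\nabla_iJ_s]=\operatorname{Var}[\hat\nabla_iJ_{\mathbf h}]+\mathbb E\big[\delta^2\|\psi\|^2\big].
$$

The last term is nonnegative. ∎

**Example.** The product domain shows that the hypothesis cannot be dropped. At $p=\frac12$, the estimate $\hat\nabla J_{\mathbf h}$ equals $2$ with probability $\frac13$ and $0$ otherwise, so its variance is $\frac89$. The estimate $\hat\nabla J_s$ is identically zero.

## 5 Discussion

### 5.1 Size of the Example

Theorem 1 alone has an even shorter proof. With one state, one action, reward $1$, $T=2$ and $\gamma=1$, the history values are $2$ and $1$, while the state value is $3/2$. However, this bias does not reach the gradient, and it disappears when the time is added to the state.

Among problems whose state determines the time, the product domain is as small as possible. At the first step there is only one history. At the last step, $Q^\pi(\mathbf h,s,\mathbf a)$ is the expected immediate reward, which does not depend on $\mathbf h$. At both steps, therefore, $Q^\pi(\mathbf h,s,\mathbf a)=Q^\pi(s,\mathbf a)$ whenever $\rho(\mathbf h,s)>0$, and (1) holds. Bias thus requires three steps, and hence three states. Gradient bias also requires two actions, since an agent with one action has zero score.

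### 5.2 Source of the Bias

The product domain hides nothing from the agent. The bias comes from what is hidden from the critic, namely the remembered sign $x$ on which later behavior depends. Changing $p$ alters how the second action is correlated with that memory, but leaves the distribution of the second state-action pair unchanged. No function of that pair can detect the change.

The example does not tell us how large the bias is on a given benchmark. Likewise, Proposition 1 says that the bias is almost always nonzero, which does not mean that it is large.

## 6 Conclusion

One product of two signs proves both the value bias and the gradient bias of state-based critics. The proof needs no belief update, Bellman recursion or numerical evaluation. It treats joint and independent policies together, and applies to every critic that depends only on the state and action.

## Appendix A: Bias in Generic Problems

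*Proof of Proposition 1.* Let $U$ be the set of tables in which all probabilities are positive. It is an open subset of an affine space and has full measure among all tables. For a fixed direction $v$ in agent 1's policy table, put

$$
D=\langle v,\nabla_1J_{\mathbf h}-\nabla_1J_s\rangle
=\sum_{\mathbf h,s,\mathbf a}\rho(\mathbf h,s)\big[Q^\pi(\mathbf h,s,\mathbf a)-Q^\pi(s,\mathbf a)\big]\,v(a_1;h_1)\prod_{j\ne1}\pi_j(a_j;h_j).
$$

Since $T$ is finite, $\rho(\mathbf h,s)$ and $Q^\pi(\mathbf h,s,\mathbf a)$ are polynomials in the table entries. Each $Q^\pi(s,\mathbf a)$ is a polynomial divided by $\rho(s)$, and $\rho(s)>0$ on $U$. Hence $D\prod_s\rho(s)$ is a polynomial on $U$. A nonzero polynomial vanishes only on a null set, and (1) implies $D=0$. It therefore suffices to find one direction $v$ and one point of $U$ with $D\ne0$.

Label agent 1's actions with signs, using both signs, and let the reward at every step be the sign of its action. Make the transitions, the observations and the other agents' policies uniform. Agent 1 chooses the signs $x$ and $y$ as in Section 4.1, and each later sign equals $xy$ with probability $3/4$. Given a sign, it picks uniformly among the actions with that sign. Take $p=\frac12$ and $v=\partial_p\pi_1$. These tables lie in $U$.

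The score in direction $v$ is $2xy$ at time $1$ and zero at all other times. At time $1$ we have $Q^\pi(\mathbf h,s,\mathbf a)=y+Lxy/2$, where $L=\sum_{k=1}^{T-2}\gamma^k$. Moreover, $x$ is then a fair sign independent of $(s,\mathbf a)$, while $y$ is a function of $\mathbf a$. Taking expectations at time $1$ gives

$$
D=\frac1T\,\mathbb E\Big[2xy\Big(y+\frac{Lxy}{2}-Q^\pi(s,\mathbf a)\Big)\Big]=\frac LT\neq0,
$$

as required. ∎
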